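\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{A Short Proof of Convergence and Conditioning for a Hybrid Finite-Time Parameter Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the hybrid estimator of Johnson, Saoud, and Sanfelice, which recovers the constant parameters of a linearly parameterized plant by inverting $\Phi - I$, where $\Phi$ is the transition matrix of a gradient flow. We give a short, self-contained proof of their main theorem. Suppose that the estimator is initialized as they prescribe, the regressor is measurable and bounded on $[0,T]$, and the jump threshold is below the excitation level of the filtered regressor on $[0,T]$. Then the estimation error never exceeds its initial norm and vanishes from the first jump on. That jump occurs before time $T$ unless the plant solution ceases to exist first. Instead of deriving a contraction factor for $\Phi$, we bound the displacement $|v - \Phi v|$ from both sides using one integral inequality. This also gives a smaller bound on the condition number of $\Phi - I$ at the first jump, one that stays bounded as the adaptation gain tends to zero.
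\end{abstract}

\section{Introduction}

\subsection{Background}

A gradient estimator can determine unknown parameters exactly from a finite amount of data. Namely, if the error $\tilde\theta = \theta - \hat\theta$ obeys
\begin{equation} \label{eqn:gradient}
    \dot{\tilde\theta} = -\gamma \psi(t)^\top \psi(t) \tilde\theta
\end{equation}
and $\Phi$ is the transition matrix of \eqref{eqn:gradient}, then $(I - \Phi(t))\theta = \hat\theta(t) - \Phi(t)\hat\theta(0)$. Hence, $\theta$ is known as soon as $I - \Phi(t)$ is invertible. The work \cite{Wang} uses this relation, together with the invertibility of $I - \Phi$ under excitation on an interval, to design an exponentially convergent estimator. The work \cite{SJS} resets two coupled gradient estimates to the true value at a prescribed time. Johnson, Saoud, and Sanfelice \cite{JSS} treat nonlinear plants and trigger the reset with the smallest eigenvalue of the Gramian $\int \psi^\top\psi$. Their main result, \cite[Theorem~4.5]{JSS}, gives stability, finite-time convergence, and an explicit bound on the condition number of $\Phi - I$ at the first reset.

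The difficulty in that theorem lies in the bounds on $\Phi - I$. In \cite{JSS}, they are deduced from a contraction estimate $|\Phi| \leq \sigma < 1$, proved along the lines of \cite{SMS}. The decrease of a Lyapunov function is split by Young's inequality with a free parameter, a double integral is estimated, the resulting implicit inequality is solved, and the parameter is optimized. A perturbation bound for inverses then passes from $\Phi$ to $\Phi - I$. The work \cite{SJS} relies on the same contraction factor. Decay estimates of this type for \eqref{eqn:gradient} are classical \cite{SondhiMitra,Anderson,Brockett}. They are compared in \cite{AK}, and \cite{CMP} shows that their order is optimal in fixed dimension.

\subsection{Contributions}

In this paper, we prove \cite[Theorem~4.5]{JSS} without a decay estimate. Our contributions are as follows.
\begin{itemize}
    \item \underline{A direct proof:} the condition number of $\Phi - I$ is the ratio of the largest to the smallest displacement $d = |v - \Phi v|$ of a unit vector $v$. In Lemma~\ref{lem:displacement}, we note that the final displacement controls all earlier ones:
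    \[
        |v - \Phi(t)v|^2 \leq d \, \gamma \int_0^t |\psi(s)|_{\mathrm F}^2 \, ds .
    \]
    Evaluating this inequality at the final time bounds $d$ from above. Inserting it into an exact expression for the Gramian bounds $d$ from below. No parameter has to be tuned and no result on inverses is needed. The hybrid part of the proof reduces to one identity (Lemma~\ref{lem:identity}), which replaces the Lyapunov and invariance arguments of \cite{JSS}.

    \item \underline{A smaller conditioning bound:} under the hypotheses of \cite[Theorem~4.5]{JSS}, the same argument gives a strictly smaller bound on the condition number at the first jump (Theorem~\ref{thm:main}). The new bound is affine in the gain $\gamma$, whereas the bound in \cite{JSS} diverges as $\gamma \to 0$.
\end{itemize}

The estimator and the algebra behind its reset are due to \cite{JSS}. Two steps of Lemma~\ref{lem:displacement} are standard: the energy balance for \eqref{eqn:gradient}, and the use of the dissipated energy to control how far a damped trajectory drifts from the undamped one. Both appear in \cite{JSS}, and Haraux \cite{Haraux} uses the same comparison for second-order evolution equations. What differs here is that we close the estimate on the displacement itself and integrate the cross term exactly. We are not aware of an earlier statement of the resulting two-sided bound. No lemma from the works above is used in our proofs.

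\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:algorithm} recalls the estimator. Section~\ref{sec:convergence} states the theorem, whose entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and $|M|_{\mathrm F} := \sqrt{\tr(M^\top M)} \geq |M|$ for the Frobenius norm. For a square matrix $M$, $\lambda_{\min}(M)$ is the smallest eigenvalue of its symmetric part. If $M$ is invertible, then
\[
    \cond(M) := |M| |M^{-1}| = \frac{\max_{|v|=1} |Mv|}{\min_{|v|=1} |Mv|}.
\]

\subsection{Preliminaries on hybrid systems}

We use the solution concept of \cite{GST}. A solution $\xi$ to a hybrid system with data $(C,F,D,G)$ is a function of the elapsed time $t$ and the number of jumps $j$. Each nonempty set $I^j := \{t : (t,j) \in \dom\xi\}$ is an interval starting at a time $t_j$, where $t_0 = 0$ and $t_{j+1} = \max I^j$ if $I^{j+1}$ is nonempty. On $I^j$, the map $t \mapsto \xi(t,j)$ is locally absolutely continuous, satisfies $\dot\xi = F(\xi)$ almost everywhere, and takes values in $C$ at interior points. At a jump, $\xi(t_{j+1},j) \in D$ and $\xi(t_{j+1},j+1) = G(\xi(t_{j+1},j))$. A solution with no proper extension is \emph{maximal}.

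\section{Hybrid Finite-Time Estimation Algorithm} \label{sec:algorithm}

\subsection{Problem Statement}

The plant is
\begin{equation} \label{eqn:plant}
    \dot x = f(x,u(t)) + \phi(t)\theta .
\end{equation}
The state $x \in \reals^n$, the input $u(t) \in \reals^r$, the regressor $\phi(t) \in \reals^{n\times p}$, and the continuous map $f$ are available to the estimator. The task is to recover the constant vector $\theta \in \reals^p$ in finite time.

\subsection{Problem Solution}

The estimator of \cite{JSS} has design parameters $\lambda,\gamma,\alpha > 0$. Together with the plant, it forms a hybrid system $\HS$ with state $\xi = (x,\hat\theta,\psi,\eta,\Phi,Q,m,\tau)$. Here $\hat\theta \in \reals^p$ is the estimate, $m \in \reals^p$ is a memory state, $\psi \in \reals^{n\times p}$ and $\eta \in \reals^n$ are filter states, $\Phi, Q \in \reals^{p\times p}$, and $\tau \geq 0$ is a clock. On $C := \{\xi : \lambda_{\min}(Q) \leq \alpha\}$, the state flows according to
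\begin{equation} \label{eqn:flow}
\begin{aligned}
    \dot x &= f(x,u(\tau)) + \phi(\tau)\theta, & \qquad
    \dot\Phi &= -\gamma\psi^\top\psi\Phi, \\
    \dot{\hat\theta} &= \gamma\psi^\top(x + \eta - \psi\hat\theta), &
    \dot Q &= \psi^\top\psi, \\
    \dot\psi &= -\lambda\psi + \phi(\tau), &
    \dot m &= 0, \\
    \dot\eta &= -\lambda(x+\eta) - f(x,u(\tau)), &
    \dot\tau &= 1 .
\end{aligned}
\end{equation}
On $D := \{\xi : \lambda_{\min}(Q) \geq \alpha\}$, it jumps according to\footnote{In \cite{JSS}, $R$ is written as $K_1\hat\theta + (I - K_1)m$ with $K_1 = -(\Phi - I)^{-1}$, which is the same map.}
\begin{equation} \label{eqn:jump}
\begin{aligned}
    \xi^+ &= (x, R(\xi), 0, -x, I, 0, R(\xi), \tau), \\
    R(\xi) &:= m + (I - \Phi)^{-1}(\hat\theta - m).
\end{aligned}
\end{equation}
Solutions start in
\[
    \X_0 := \{\xi : \hat\theta = m, \ \psi = 0, \ \eta = -x, \ \Phi = I, \ Q = 0, \ \tau = 0\},
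\]
and the estimation error is $\tilde\theta := \theta - \hat\theta$.

\section{Convergence Analysis} \label{sec:convergence}

The regressor needs to be bounded on only one interval.

\begin{assumption} \label{asm:bounded}
There are $T, \phi_M > 0$ such that $\phi$ is measurable on $[0,T]$ and $|\phi(t)|_{\mathrm F} \leq \phi_M$ for all $t \in [0,T]$.
\end{assumption}

For $t \in [0,T]$, define the filtered regressor and its Gramian by
\begin{equation} \label{eqn:filtered}
    \bar\psi(t) := \int_0^t \mathrm e^{-\lambda(t-s)}\phi(s)\,ds, \qquad
    \bar Q(t) := \int_0^t \bar\psi(s)^\top\bar\psi(s)\,ds .
\end{equation}
The constants in \cite[Theorem~4.5]{JSS} are
\begin{equation} \label{eqn:constants}
    \mu := \lambda_{\min}(\bar Q(T)), \qquad
    \psi_M := \frac{\phi_M}{\lambda}, \qquad
    \sigma := \sqrt{1 - \frac{2\gamma\alpha}{(1+\gamma\psi_M^2T)^2}} .
\end{equation}

\begin{theorem} \label{thm:main}
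Let $\lambda,\gamma,\alpha > 0$, let Assumption~\ref{asm:bounded} hold, and let $\alpha < \mu$. Then every solution $\xi$ to $\HS$ from $\X_0$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
    \item The matrix $\Phi(t,j) - I$ is invertible whenever $\xi(t,j) \in D$.

    \item For all $(t,j) \in \dom\xi$, we have $|\tilde\theta(t,j)| \leq |\tilde\theta(0,0)|$ and, if $j \geq 1$, $\hat\theta(t,j) = \theta$.

    \item $I^0 \subset [0,T)$. If $\xi$ is maximal, then it jumps, unless $t \mapsto x(t,0)$ cannot be continued beyond $I^0$ as a solution to \eqref{eqn:plant}.

    \item If $\xi$ jumps, then its first jump time $t_1$ lies in $(0,T)$ and
    \begin{equation} \label{eqn:cond}
        \cond(\Phi(t_1,0) - I)
        \leq \frac{\psi_M^2T}{\alpha}\big(2 + \gamma\psi_M^2T\big)
        < \frac{1+\sigma}{1-\sigma}.
    \end{equation}
\end{enumerate}
\end{theorem}

\begin{remark} \label{rem:strength}
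The hypotheses of \cite[Theorem~4.5]{JSS} are that $\alpha < \mu$, that $|\phi|_{\mathrm F} \leq \phi_M$ on $[0,\infty)$, and that $\phi$ is Lipschitz on $[0,T]$ with $\int_0^T \phi^\top\phi\,ds$ positive definite. They imply ours, and items (ii) and (iv) contain the conclusions of that theorem. Excitation of $\phi$ serves only to make $\mu$ positive, so that an admissible $\alpha$ exists. This is also immediate: if $v^\top\bar Q(T)v = 0$, then $\bar\psi v \equiv 0$, so $\phi v = \frac{d}{dt}(\bar\psi v) + \lambda\bar\psi v = 0$ almost everywhere on $[0,T]$, and excitation forces $v = 0$.
\end{remark}

\begin{remark} \label{rem:escape}
The conditioning statement in \cite{JSS} refers to the first jump of a maximal solution. We read it, as its proof does, for solutions from $\X_0$. It presupposes that the plant solution exists until that jump. Item (iii) makes this exception explicit, and the hypotheses of \cite{JSS} do not rule it out. Indeed, take $n = p = 1$, $f(x,u) = x^2$, $\phi \equiv 1$, $\theta = 0$, $\lambda = T = 1$, $\alpha \in (0,\mu)$, and $x(0,0) = 2/\alpha$. Then $x$ escapes at time $\alpha/2$, while $Q(t,0) \leq t < \alpha$, so no jump occurs.
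\end{remark}

\begin{example}
The spacecraft example in \cite[Section~6]{JSS} has $\phi_M = 1.13\times10^{-3}$, $\lambda = 0.01$, $T = 509$, $\gamma = 0.5$, and $\alpha = 0.4$. The first bound in \eqref{eqn:cond} is about $85.3$. The bound reported in \cite{JSS} is $177.3$, and the simulated condition number reported there is $4.6$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:proof}

We use two lemmas. The first bounds the displacement caused by a gradient flow in terms of its Gramian. The second expresses the estimation error through $\Phi$ and $m$.

\begin{lemma} \label{lem:displacement}
Let $h \geq 0$, let $B : [0,h] \to \reals^{n\times p}$ be continuous, and let $\dot\Omega = -B^\top B\Omega$ with $\Omega(0) = I$. Let $a$ be the smallest eigenvalue and $b$ the trace of $\int_0^h B^\top B\,dt$. Then $|\Omega(h)| \leq 1$ and, for every unit vector $v$,
\begin{equation} \label{eqn:twosided}
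    \frac{a}{2 + b^2/2} \leq |v - \Omega(h)v| \leq \min\{2, b\}.
\end{equation}
In particular, if $a > 0$, then $\Omega(h) - I$ is invertible and
\begin{equation} \label{eqn:condlemma}
    \cond(\Omega(h) - I) \leq \frac{b(2+b)}{a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w(t) := v - \Omega(t)v$, $d := |w(h)|$, and $\beta(t) := \int_0^t |B|_{\mathrm F}^2\,ds$. Then $w(0) = 0$, $\dot w = B^\top B(v - w)$, and $\beta(h) = b$. The dissipated energy satisfies
\begin{equation} \label{eqn:energy}
    E := \int_0^h |B(v-w)|^2\,dt
    = \int_0^h (v-w)^\top\dot w\,dt
    = v^\top w(h) - \frac{d^2}{2} \leq d .
\end{equation}
Thus $|\Omega(h)v|^2 = |v - w(h)|^2 = 1 - 2E \leq 1$, which gives $|\Omega(h)| \leq 1$ and $d \leq 2$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eqn:key}
    |w(t)|^2 \leq \bigg(\int_0^t |B|_{\mathrm F}\,|B(v-w)|\,ds\bigg)^2 \leq \beta(t)E \leq \beta(t)\,d .
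\end{equation}
At $t = h$, this gives $d \leq b$. Next, expanding the last square shows that
\begin{equation} \label{eqn:expand}
    |Bv|^2 = 2v^\top\dot w + |Bw|^2 - |B(v-w)|^2 .
\end{equation}
By \eqref{eqn:key}, $|Bw|^2 \leq \dot\beta\beta d$. Dropping the last term of \eqref{eqn:expand} and integrating, we get
\[
    a \leq \int_0^h |Bv|^2\,dt \leq 2d + \frac{b^2}{2}\,d .
\]
This proves \eqref{eqn:twosided}. Since $\min\{2,b\}\,(2 + b^2/2) \leq 2b + b^2$, \eqref{eqn:condlemma} follows.
\end{proof}

\begin{lemma} \label{lem:identity}
Every solution to $\HS$ from $\X_0$ satisfies, on its whole domain,
\begin{equation} \label{eqn:identity}
    \theta - \hat\theta = \Phi\,(\theta - m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon := x + \eta - \psi\theta$ and $\delta := \theta - \hat\theta - \Phi(\theta - m)$. By the definition of $\X_0$ and by \eqref{eqn:jump}, each interval $I^j$ starts with $\psi = 0$, $\eta = -x$, $\Phi = I$, and $\hat\theta = m$, hence with $\varepsilon = 0$ and $\delta = 0$. By \eqref{eqn:flow},
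\[
    \dot\varepsilon = -\lambda\varepsilon, \qquad
    \dot\delta = -\gamma\psi^\top(\psi\delta + \varepsilon).
\]
This system is linear and homogeneous, so $\varepsilon$ and $\delta$ vanish on $I^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Each interval $I^j$ starts with $\Phi = I$ and $Q = 0$. Hence, for $(t,j) \in \dom\xi$, Lemma~\ref{lem:displacement} applies with $B(s) = \sqrt\gamma\,\psi(t_j+s,j)$ and $h = t - t_j$, for which
\begin{equation} \label{eqn:dictionary}
    \Omega(h) = \Phi(t,j), \qquad
    a = \gamma\lambda_{\min}(Q(t,j)), \qquad
    b = \gamma\tr Q(t,j).
\end{equation}
If $\xi(t,j) \in D$, then $a \geq \gamma\alpha > 0$, so $\Phi(t,j) - I$ is invertible.

(ii) Identity \eqref{eqn:identity} can be written as $\hat\theta - m = (I - \Phi)(\theta - m)$, so $R(\xi) = \theta$ at every jump. Thus, for $j \geq 1$, we have $m = \theta$ and, by \eqref{eqn:identity}, $\hat\theta = \theta$. For $j = 0$, \eqref{eqn:identity} reads $\tilde\theta(t,0) = \Phi(t,0)\tilde\theta(0,0)$, and $|\Phi(t,0)| \leq 1$ by Lemma~\ref{lem:displacement}.

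(iii) On $I^0 \cap [0,T]$, we have $\psi = \bar\psi$ and $Q = \bar Q$. The function $t \mapsto \lambda_{\min}(\bar Q(t))$ is continuous and nondecreasing, and goes from $0$ to $\mu > \alpha$. Let $t^* \in (0,T)$ be the last time at which it equals $\alpha$. Since flow takes place only in $C$, $I^0 \subset [0,t^*]$.

Now let $\xi$ be maximal and have no jump. Then $t^* \notin I^0$, since otherwise (i) would allow a jump at $t^*$. If $x$ could be continued beyond $I^0$, then so could the other components, which solve linear equations once $x$ is given. The continued arc would remain in $C$ for $t \leq t^*$, contradicting maximality.

(iv) Since $Q(0,0) = 0$, we have $t_1 > 0$, and $t_1 < T$ by (iii). Let $\ell := \gamma\psi_M^2T$. By \eqref{eqn:filtered}, $|\bar\psi|_{\mathrm F} \leq \psi_M$, so at $(t_1,0)$ the numbers in \eqref{eqn:dictionary} satisfy $\gamma\alpha \leq a \leq b \leq \ell$. Then \eqref{eqn:condlemma} gives
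\[
    \cond(\Phi(t_1,0) - I)
    \leq \frac{\ell(2+\ell)}{\gamma\alpha}
    < \frac{(1+\ell)^2}{\gamma\alpha}
    = \frac{2}{1-\sigma^2}
    \leq \frac{1+\sigma}{1-\sigma}.
\]
The last step holds because $1 - \sigma^2 \leq 2\ell/(1+\ell)^2 \leq 1/2$, so that $(1+\sigma)^2 \geq 4\sigma^2 \geq 2$. This is \eqref{eqn:cond}.
\end{proof}

\begin{remark}
The contraction factor is not needed above, but \cite{JSS} uses it again in its robustness analysis. It can be recovered by keeping the term that we dropped. Integrating \eqref{eqn:expand} and using \eqref{eqn:energy} and \eqref{eqn:key} gives
\[
    a \leq E + d^2 + \int_0^h |Bw|^2\,dt \leq \Big(1 + b + \frac{b^2}{2}\Big)E .
\]
Hence $|\Omega(h)|^2 \leq 1 - 2a/(1 + b + b^2/2)$, and in particular $|\Phi(t_1,0)| \leq \sigma$.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

We derived the main theorem of \cite{JSS} from a two-sided bound on the displacement of a gradient flow and one identity that holds across flows and jumps. The proof uses only the Cauchy--Schwarz inequality and basic facts about linear differential equations. Under the same hypotheses, it gives a smaller bound on the condition number at the first jump. The results of \cite{JSS} on measurement noise are not treated here.

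\end{document}
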